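# The Communication Cost of Global Optimality in Collaborative Point Cloud Registration and Bundle Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $N\ge2$ agents, each with $n$ private poses, must exchange with a server to obtain a nearly globally optimal map of $m$ landmarks. The LARPG algorithm of Tian et al. reaches approximate first-order critical points using $O(Nm)$ numbers per iteration, whatever the sensor. We show that the cost of global optimality depends sharply on the sensor. For monocular bundle adjustment, we construct noise-free instances with 13 landmarks on which every randomized interactive protocol needs $\tilde\Omega(Nn)$ bits to achieve any finite approximation ratio. Up to logarithms, this is the size of the raw data. For point cloud registration with unrestricted computation, one upload of $\tilde O(m^2)\,\mathrm{poly}(1/\epsilon)$ bits per agent gives ratio $1+\epsilon$ with an additive error $\delta$ that enters only logarithmically. We prove a matching $\tilde\Omega(Nm^2)$ bound when $n\ge m^2$ and $\delta\le c/m^2$. Both lower bounds are worst-case and rely on poses that observe only three landmarks.

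## I. Introduction

When several robots build a common map, most of their variables can be private. The map of a fixed site has bounded size, while the number of poses grows throughout the mission. Distributed solvers exploit this by eliminating poses locally and exchanging information only about the map.

Tian et al. [1] develop this idea into the LARPG algorithm. It covers bundle adjustment (BA) and point cloud registration in one framework, and exchanges $O(Nm)$ numbers per iteration. Under smoothness and preconditioning assumptions, its smallest squared gradient norm after $K$ iterations is $O(1/K)$.

A critical point, however, can be a poor map. One would like a guarantee on the cost itself, perhaps through restarts, relaxations or nonlinear marginalization, with communication still nearly independent of the number of poses. We show that this is possible for registration and impossible for BA.

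**Contributions.** We allow unrestricted computation, so our lower bounds need no complexity assumption.

- For registration, each agent can replace its data by $\tilde O(m^2)\,\mathrm{poly}(1/\epsilon)$ small scans. These preserve its pose-eliminated cost, up to relative error $\epsilon$ and additive error $\delta$, at every map in a large ball (Theorem 1). No linearization point or noise model is used.
- For registration with $n\ge m^2$, reaching cost $c/m^2$ on noise-free instances takes $\tilde\Omega(Nm^2)$ bits (Theorem 2).
- For BA with 13 landmarks, reaching cost $c/n^4$ on noise-free instances takes $\tilde\Omega(Nn)$ bits (Theorem 3).

### Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $[t]_\times v=t\times v$. The letters $c,C$ denote positive absolute constants that may change between statements. The notation $\tilde O$ hides factors polynomial in the input bit length $B$ and in $\log(Nnm/\delta)$, and $\tilde\Omega$ hides one logarithmic factor.

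## II. Related Work

DDF-SAM [2] exchanges Gaussian marginals of linearized problems, and LARPG [1] avoids transmitting the resulting dense matrices. Tian and How [3] sparsify such matrices for rotation and translation estimation and prove local linear convergence. Registration coresets preserve the optimal alignment of two point sets [4] or a quadratic model at one linearization point [5]. These results do not approximate the nonlinear multi-scan cost over all maps.

For linear least squares in $d$ variables, Ghadiri et al. [6] show that $\tilde O(Nd+d^2)$ bits give a constant-factor approximation. Theorem 2 shows that in registration the quadratic term must instead be paid once per agent. Alistarh and Korhonen [7, App. A] reduce set disjointness [8], [9] to the minimization of general Lipschitz functions. We use the same reduction strategy, but our objectives must arise from sensor measurements. Our registration instance combines the OR gadget for 3-coloring [10] with orthogonal representations of graphs [11], in the spirit of the coloring lower bound in [12]. Our BA instance uses the known fact that the three-point pose problem can have no real solution [13].

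Our upper bound builds on leverage score sampling [14], polynomial lifts of constraints [15], sampling by peeled layers [16], and volumetric spanners [17]. The closest sparsification theorem is that of Jambulapati et al. [18]; see Remark 1. We know of no earlier matching communication bounds for the global solution of either geometric problem.

## III. Global Collaborative Geometric Estimation

The shared map is $y=(y_1,\dots,y_m)\in(\mathbb R^3)^m$. Each private pose observes a known set $L$ of landmarks, with measurements $q_l$ and weights $w_l>0$. Its *reduced cost* $\varphi(y)^2$ is its best possible error for the map $y$. We consider the first two examples of [1].

**Example 1 (Bundle Adjustment).** A *view* consists of pixels $q_l\in\mathbb R^2$. With $\pi(p)=(p_1/p_3,\,p_2/p_3)$,
$$\varphi(y)^2=\inf_{R\in SO(3),\,t}\ \sum_{l\in L}w_l\big\|q_l-\pi(R^\top(y_l-t))\big\|^2 .$$
One may require the depths $p_3$ to be positive or merely nonzero. Our result holds under either convention.

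**Example 2 (Point Cloud Registration).** A *scan* consists of points $q_l\in\mathbb R^3$, and
$$\varphi(y)^2=\min_{R\in SO(3),\,t}\ \sum_{l\in L}w_l\|y_l-Rq_l-t\|^2 .$$

Let $F_i$ be the sum of the reduced costs of agent $i$, and let $F=\sum_iF_i$. Then $F^\star=\inf F$ is the optimal value of the joint problem in [1].

**Problem 1 (Global Estimation).** Given $\alpha\ge1$ and $\delta\ge0$, the server must output, with probability at least $2/3$, a map $\hat y$ such that
$$F(\hat y)\le\alpha F^\star+\delta .$$

The server has no input and has a two-way channel to each agent. Parties may use private randomness, any number of rounds, and any computation. The cost of a protocol is the worst-case total number of bits on all channels. An instance is *noise-free* if some map and poses reproduce all measurements exactly, with positive depths in the case of BA.

## IV. Proposed Protocol for Registration

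The protocol first splits large scans into small ones (Sec. IV-A). It then describes each small scan by quadratic polynomials (Sec. IV-B), and uses linear dependence among these polynomials to discard most scans (Sec. IV-C). All proofs are in the appendix.

### A. Splitting Large Scans

A *subscan* consists of some of the points of a scan, with new positive weights and its own pose.

**Lemma 1 (Splitting).** Let $0<\epsilon\le1/4$ and $k=\lceil\epsilon^{-3}\rceil$. Every scan with reduced cost $\varphi^2$ has a family of at most $m^k$ subscans, each with at most $k$ points, whose reduced costs satisfy
$$(1-21\epsilon)\,\varphi(y)^2\le\sum_j\varphi_j(y)^2\le\varphi(y)^2\qquad\text{for all }y.$$

### B. Quadratic Features of a Scan

Let $V$ be a linear space of real functions of $y$, and let $\epsilon,\theta\in(0,1]$. We call a function $\varphi\ge0$ *$(r,\theta,\epsilon)$-testable in $V$* if it has a zero and, for each $\eta>0$, there is a feature vector $h^\eta\in V^r$ such that for all $y,y'$:

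- **(P1)** $\|h^\eta(y)\|\le\varphi(y)/\eta+\varphi(y)^2/\eta^2$.
- **(P2)** If $\varphi(y)\le\eta$ and $\|h^\eta(y)-h^\eta(y')\|_\infty\le\theta$, then $\varphi(y')\le(1+\epsilon)\eta$.

**Lemma 2 (Quadratic features).** Let $V$ be the space of polynomials of degree at most two in $y$. For every scan with at most $k$ points and every $\epsilon\in(0,1]$, the function $\varphi$ is $(3k+9,\ c\,\epsilon^{10}/\sqrt k,\ \epsilon)$-testable in $V$.

The constant is uniform over all scans, including nearly planar and nearly collinear ones. Handedness needs particular care. Testing it with a determinant would require cubic polynomials and give a bound of order $m^3$, so we use a scaled cross product.

### C. Sampling the Scans

**Lemma 3 (Sparsification).** Let $\varphi_1,\dots,\varphi_M$ be $(r,\theta,\epsilon)$-testable in a common space of dimension $D$. Put $\Phi=\sum_j\varphi_j^2$ and let $0<\delta\le\Lambda$. There are weights $\omega_j\in\{0\}\cup[1,M]$ such that
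$$\Big|\sum_j\omega_j\varphi_j(y)^2-\Phi(y)\Big|\le C(\epsilon\,\Phi(y)+\delta)\qquad\text{whenever }\Phi(y)\le\Lambda,$$
and at most $D\cdot\mathrm{poly}\big(r,\,1/\theta,\,1/\epsilon,\,\log(2M\Lambda/\delta)\big)$ of them are nonzero.

### D. The Complete Protocol

**Algorithm 1 (One-round registration).**

1. Each agent splits its scans using Lemma 1.
2. It selects and reweights subscans using Lemmas 2 and 3.
3. It rounds the point weights to powers of $1+\epsilon$ and uploads the selected subscans. Their total reduced cost is denoted by $\tilde F_i$.
4. The server minimizes $\sum_i\tilde F_i$ over a ball that contains a minimizer of $F$.

**Remark 1 (Comparison with [18]).** The theorem of [18] treats terms $\psi_j(\langle a_j,x\rangle)^2$ that satisfy a growth condition and $|\psi_j(u)-\psi_j(u')|\le C\psi_j(u-u')$. After the quadratic lift, a scan depends on several linear forms, and this inequality can fail. For example, $|\,\|z\|-s\,|$ has unbounded slope at $z=0$ as a function of $\|z\|^2-s^2$. Lemma 3 uses the margin condition (P2) in its place. Like [18], its proof works scale by scale and uses the dual Sudakov inequality.

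**Remark 2 (Implementation).** Algorithm 1 establishes a communication bound only. Its last step is a global nonconvex minimization, and its dependence on $\epsilon$ is a large polynomial. It uploads some measured points, so we make no privacy claim.

## V. Communication Analysis

**Assumption 1.** There are $N\ge2$ agents, at most $m$ landmarks, and at most $n$ poses per agent. Coordinates and weights are rationals whose numerators and denominators have at most $B$ bits.

**Theorem 1 (Registration, upper bound).** Under Assumption 1, let $\epsilon,\delta\in(0,1)$ and $\rho\ge1$. Agent $i$ can encode, in $m^2\,\mathrm{poly}(1/\epsilon,B,\log(2nm\rho/\delta))$ bits, a family of subscans with
$$|\tilde F_i(y)-F_i(y)|\le\epsilon F_i(y)+\delta\qquad\text{whenever }\max_l\|y_l\|\le\rho. \tag{1}$$
Consequently, Problem 1 for registration with $\alpha=1+\epsilon$ can be solved with one upload per agent and $\tilde O(Nm^2)\,\mathrm{poly}(1/\epsilon)$ bits in total.

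**Theorem 2 (Registration, lower bound).** Let $N\ge2$, $m\ge C$, $n\ge m^2$ and $\delta\le c/m^2$. For every finite $\alpha$, Problem 1 for registration requires $\Omega(Nm^2/\log m)$ bits. This holds on noise-free instances with unit weights in which every scan consists of the three points $0,e_1,e_2$.

**Theorem 3 (Bundle adjustment, lower bound).** Let $N\ge2$, $m=13$, $n\ge C$ and $\delta\le c/n^4$. For every finite $\alpha$, Problem 1 for BA requires $\Omega(Nn/\log n)$ bits. This holds on noise-free instances with unit weights, bounded pixels and $B=O(\log n)$.

For fixed $\epsilon$, Theorems 1 and 2 match up to the factors hidden by $\tilde O$. Theorem 3 is also tight up to logarithms, since uploading its instances in full costs $O(Nn\log n)$ bits. In particular, BA has no analogue of (1) of size $\mathrm{poly}(m,B,\log(n/\delta))$, even for a fixed $\epsilon$.

**Remark 3 (Consequences for LARPG).** Consider any method that exchanges $O(Nm)$ numbers of $b$ bits per iteration, with initialization counted in the same budget. To reach the tolerances above in the worst case, it needs $\tilde\Omega(m/b)$ iterations for registration and $\tilde\Omega(n/b)$ iterations for BA. This holds for every preconditioner, triggering rule and restart strategy. If only uploads are charged, as in the experiments of [1], lower bounds of $\Omega(m^2)$ and $\Omega(n)$ bits remain.

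## VI. Hard Instances

Both lower bounds reduce from the following search problem.

**Lemma 4 (Finding a common element).** Let $N\ge2$ and $U\ge C$, and let agent $i$ hold $X_i\subseteq[U]$. Suppose the server outputs an element of $\bigcap_iX_i$ with probability at least $2/3$ whenever one exists. Then the protocol costs $\Omega(NU/\log U)$ bits, and its uploads alone cost $\Omega(U)$ bits.

In each construction, public measurements restrict the map to a known family. Each element outside $X_i$ gives agent $i$ one scan or view that rules out a small part of this family.

### A. Instances for Registration

Given a graph, create a landmark for each vertex and one further landmark $o$. An edge $uv$ becomes a scan that measures $(o,u,v)$ at $(0,e_1,e_2)$. Its reduced cost vanishes exactly when $y_u-y_o$ and $y_v-y_o$ are orthonormal.

For an integer $g\ge2$, the *public graph* consists of:

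- a triangle $p_1,p_2,p_3$;
- vertices $a_1,\dots,a_g$, each adjacent to $p_2$;
- for $2\le i\le g$, a triangle $u_i,v_i,z_i$ and edges $u_iz_{i-1}$ and $v_ia_i$, where $z_1=a_1$;
- the edge $z_gp_1$;
- a second copy of the last three items, with $b_i$ in place of $a_i$ and with $p_1,p_2$ exchanged.

**Lemma 5 (Missing edge).** Add any set of edges $a_sb_t$ to the public graph. If some such edge is missing, the instance is noise-free. Conversely, from any map of cost at most $c/g^2$, one can compute a missing edge without knowing the added set.

### B. Instances for Bundle Adjustment

For a small constant $a$ and $x\in[-a,a]$, let $y(x)$ be the map with
$$y_1=(-5,0,0),\quad y_2=(5,0,0),\quad y_3=(x,3,0),\quad y_4=(-a,1,0),\quad y_5=(a,1,0),$$
and eight further fixed landmarks. The main step is a single view that excludes an arbitrarily short interval of values of $x$.

**Lemma 6 (Excluding view).** There is a rational constant $a\in(0,1)$ with the following property. For every $u\in[-a,a]$ and $h\in(0,a]$, there is a view of landmarks $1,2,3$, with bounded rational pixels of $O(\log(2/h))$ bits, such that for all $x\in[-a,a]$:

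1. If $|x-u|\ge h$, the view is an exact image of $y(x)$ with positive depths.
2. If $|x-u|\le2h/3$, no map within $ch^2$ of $y(x)$ reproduces the view with all pixel errors at most $ch^2$, even if negative depths are allowed.

**Lemma 7 (Public views).** There are fixed landmarks $y_6,\dots,y_{13}$ and four fixed views with rational pixels such that:

1. For $|x|<a$, all four views are exact images of $y(x)$ with positive depths.
2. Suppose $\hat y$ reproduces them with pixel errors at most $\zeta\le c$, with depths of either sign. Then, after a similarity with possibly negative scale, $\hat y=y(x)+O(\zeta)$ for some $x\in[-a,a]$.

## VII. Conclusion

Registration and BA have the same per-iteration communication in LARPG, but different limits under global guarantees. Registration admits a nonlinear summary about as large as one dense reduced Hessian, and interaction saves at most logarithmic factors in the worst case. For BA, the agents may have to communicate nearly as many bits as their entire data.

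Our lower bounds use three-landmark observations and inverse-polynomial tolerances. They do not bound the cost of finding critical points. It remains open whether BA admits small global summaries when each view contains many landmarks in general position.

## References

[1] Y. Tian, A. S. Bedi, A. Koppel, M. Calvo-Fullana, D. M. Rosen, J. P. How, "Distributed Riemannian optimization with lazy communication for collaborative geometric estimation," arXiv:2203.00851.

[2] A. Cunningham, M. Paluri, F. Dellaert, "DDF-SAM: Fully distributed SLAM using constrained factor graphs," IROS, 2010.

[3] Y. Tian, J. P. How, "Spectral sparsification for communication-efficient collaborative rotation and translation estimation," arXiv:2210.05020.

[4] S. Nasser, I. Jubran, D. Feldman, "Coresets for kinematic data: From theorems to real-time systems," arXiv:1511.09120.

[5] K. Koide et al., "Exact point cloud downsampling for fast and accurate global trajectory optimization," arXiv:2307.02948.

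[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye, "Improving the bit complexity of communication for distributed convex optimization," STOC, 2024.

[7] D. Alistarh, J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[8] B. Kalyanasundaram, G. Schnitger, "The probabilistic communication complexity of set intersection," SIAM J. Discrete Math., 1992.

[9] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan, "Tight bounds for set disjointness in the message passing model," arXiv:1305.4696.

[10] M. R. Garey, D. S. Johnson, L. Stockmeyer, "Some simplified NP-complete graph problems," Theoret. Comput. Sci., 1976.

[11] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," Combinatorica, 1996.

[12] K. Censor-Hillel, S. Khoury, A. Paz, "Quadratic and near-quadratic lower bounds for the CONGEST model," DISC, 2017.

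[13] J.-C. Faugère, G. Moroz, F. Rouillier, M. Safey El Din, "Classification of the perspective-three-point problem, discriminant variety and real solving polynomial systems of inequalities," ISSAC, 2008.

[14] P. Drineas, M. W. Mahoney, S. Muthukrishnan, "Sampling algorithms for $\ell_2$ regression and applications," SODA, 2006.

[15] B. M. P. Jansen, A. Pieterse, "Optimal sparsification for some binary CSPs using low-degree polynomials," ACM Trans. Comput. Theory, 2019.

[16] W. S. Fung, R. Hariharan, N. J. A. Harvey, D. Panigrahi, "A general framework for graph sparsification," STOC, 2011.

[17] A. Bhaskara, S. Mahabadi, A. Vakilian, "Tight bounds for volumetric spanners and applications," NeurIPS, 2023.

[18] A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford, "Sparsifying generalized linear models," arXiv:2311.18145.

[19] M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

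[20] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[21] H. C. Longuet-Higgins, "A computer algorithm for reconstructing a scene from two projections," Nature, 1981.

## Appendix: Proofs

Auxiliary notation is local to each proof.

### A. Splitting a Scan

*Proof of Lemma 1.* The matrix with rows $\sqrt{w_l}\,(q_l^\top,1)$ has rank $\nu\le4$. Let $u_l\in\mathbb R^\nu$ be the rows of an orthonormal basis of its column space, and put $p_l=\|u_l\|^2/\nu$. Since $(\sqrt{w_l})_l$ lies in this space,
$$p_l\ge w_l\big/\big(4\textstyle\sum_{l'}w_{l'}\big). \tag{2}$$
Draw $k$ independent indices from $p$. Give each drawn point the weight $w_l/(kp_l)$ and merge repetitions. This defines a random subscan $S$ whose distribution does not depend on $y$.

Fix $y$. Let $f(T)$ and $f_S(T)$ be the errors of the scan and the subscan at a pose $T$. Since $\mathbb Ef_S=f$, we have $\mathbb E\min f_S\le\varphi^2$.

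For the reverse bound, let $T^\star$ minimize $f$ and put $d_l=\sqrt{w_l}(y_l-T^\star q_l)$. Let $A_S,Z_S,W_S$ be the sample means of
$$\|d_l\|^2/p_l,\qquad d_lu_l^\top/p_l,\qquad u_lu_l^\top/p_l .$$
Their expectations are $\varphi^2$, $Z=\sum_ld_lu_l^\top$ and $I$. For every pose $T$ there is a matrix $X$ with $\sqrt{w_l}(Tq_l-T^\star q_l)=Xu_l$ for all $l$. With $\Delta=f(T)-\varphi^2\ge0$,
$$f_S(T)=A_S+\Delta-2\langle X,Z_S-Z\rangle+\operatorname{tr}\big(X(W_S-I)X^\top\big).$$
The triangle inequality gives $\|X\|^2\le2\Delta+4\varphi^2$. Hence, on the event $\mathcal G=\{\|W_S-I\|\le\epsilon\}$, every $T$ satisfies
$$f_S(T)\ge A_S+\Delta-\frac{\|Z_S-Z\|^2}{\epsilon}-2\epsilon\|X\|^2\ge A_S-\frac{\|Z_S-Z\|^2}{\epsilon}-8\epsilon\varphi^2 .$$

We have $\mathbb E\|Z_S-Z\|^2\le4\varphi^2/k$. Also, $\|u_lu_l^\top/p_l-I\|^2=\nu^2-\nu\le12$ for every $l$. Thus $\mathbb E\|W_S-I\|^2\le12/k$ even after conditioning on any one draw, and $\mathcal G$ has conditional probability at least $1-12\epsilon$. It follows that $\mathbb E[A_S\mathbf 1_{\mathcal G}]\ge(1-12\epsilon)\varphi^2$. Since $f_S\ge0$,
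$$\mathbb E\min f_S\ge(1-12\epsilon-4\epsilon^2-8\epsilon)\varphi^2\ge(1-21\epsilon)\varphi^2 .$$
Finally, list all outcomes $S$ and multiply the weights of each by its probability. ∎

### B. Constructing the Quadratic Features

**Lemma 8 (Alignment).** Let $s_1\ge\dots\ge s_d\ge0$, $\sigma_a=1+s_a$, $K\ge1$ and $0<\theta\le1$. Suppose that vectors $z_a,z'_a\in\mathbb R^d$ satisfy, for $1\le a\le b\le d$,
$$|\langle z_a,z_b\rangle-s_a^2\mathbf 1_{a=b}|\le K\sigma_a,\qquad|\langle z_a,z_b\rangle-\langle z'_a,z'_b\rangle|\le K\theta\sigma_a .$$
Then some orthogonal matrix $Q$ satisfies $\|z'_a-Qz_a\|=O(\sqrt\theta)$ for all $a$. The constant depends only on $K$ and $d$.

*Proof.* We use induction on $d$, the case $d=0$ being empty.

If $s_1\le8K$, the two Gram matrices differ by $O(\theta)$. Their square roots differ by $O(\sqrt\theta)$, because $\|A^{1/2}-A'^{1/2}\|_{\rm op}\le\|A-A'\|_{\rm op}^{1/2}$ for positive semidefinite matrices [20, Thm. X.1.1]. Polar decomposition then gives $Q$.

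If $s_1>8K$, both $\|z_1\|^2$ and $\|z_1'\|^2$ lie in $[s_1^2/2,\,3s_1^2/2]$, so the two lengths differ by $O(\theta)$. Apply an orthogonal map to each family so that $z_1$ and $z_1'$ point along the first axis. For $b>1$, the first coordinate of $z_b$ is $\langle z_1,z_b\rangle/\|z_1\|=O(1)$, and it differs from that of $z'_b$ by $O(\theta)$. Deleting the first vector and the first coordinate therefore preserves the hypotheses with a larger $K$. ∎

*Proof of Lemma 2.* Apply a rigid motion to the scan so that
$$\sum_l w_lq_l=0,\qquad \sum_l w_lq_lq_l^\top=\operatorname{Diag}(s_1^2,s_2^2,s_3^2),\qquad s_1\ge s_2\ge s_3\ge0 .$$
Let $\bar y$ be the weighted mean of the observed landmarks. With the convention $0/0=0$, define the linear functions of $y$
$$z_a=\sum_lw_l\frac{q_{l,a}}{s_a}\,y_l,\qquad v_l=\sqrt{w_l}\Big(y_l-\bar y-\sum_a\frac{q_{l,a}}{s_a}z_a\Big).$$
The vector $v$ is the residual of the best affine fit. By orthogonality,
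$$\varphi^2=\|v\|^2+G(z)^2,\qquad G(z)^2=\min_{R\in SO(3)}\sum_a\|z_a-s_aRe_a\|^2 . \tag{3}$$
The function $G$ is 1-Lipschitz and rotation invariant. Also, $\varphi$ vanishes when $y_l=q_l$ for all $l\in L$.

Put $\chi(z)=(s_3/s_2)\,z_1\times z_2-s_1z_3$. Let $16h^\eta$ list the entries of
$$\frac v\eta,\qquad\frac{\langle z_a,z_b\rangle-s_a^2\mathbf 1_{a=b}}{s_a\eta+\eta^2}\quad(a\le b),\qquad\frac{\chi(z)}{s_1\eta+\eta^2},$$
padded with zeros to length $3k+9$.

**Property (P1).** For an optimal $R$, write $z_a=s_aRe_a+d_a$, where $\sum_a\|d_a\|^2\le\varphi^2$. Expanding and using $Re_1\times Re_2=Re_3$ gives
$$|\langle z_a,z_b\rangle-s_a^2\mathbf 1_{a=b}|\le2s_a\varphi+\varphi^2,\qquad\|\chi(z)\|\le3s_1\varphi+\varphi^2. \tag{4}$$
Together with $\|v\|\le\varphi$, this proves (P1).

**Property (P2).** By scaling, assume $\eta=1$. Let $\varphi(y)\le1$, and let $y'$, with associated $v',z'$, have features within $\theta$ of those of $y$. Then $\|v'-v\|\le16\sqrt{3k}\,\theta$. By (4) and Lemma 8, $z'=Qz+O(\sqrt\theta)$ for an orthogonal $Q$. Put $\beta=\epsilon/4$. By (3) and the choice of $\theta$, it suffices to prove
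$$G(Qz)\le G(z)+2\beta . \tag{5}$$
This is immediate if $\det Q=1$, so assume $\det Q=-1$. Let $g_a$ be the distance from $z_a$ to the span of $z_1,\dots,z_{a-1}$.

*Case 1: $s_3\le\beta$.* Using the rotation $QR\operatorname{Diag}(1,1,-1)$ in (3) proves (5).

*Case 2: some $g_a\le\beta$.* Let $P$ be the reflection in a plane through the origin that contains the two vectors other than $z_a$. Then $\|Pz-z\|\le2\beta$. Since $QP$ is a rotation, $G(Qz)=G(Pz)$, and (5) follows.

*Case 3: $s_3>\beta$ and all $g_a>\beta$.* We show that this case cannot occur. Write $\sigma_a=1+s_a$. If $s_a\ge2$, the matrix with columns $z_b/s_b$, $b\le a$, is within $1/2$ of a matrix with orthonormal columns, so $g_a\ge s_a/2\ge\sigma_a/3$. If $s_a<2$, then $g_a\ge\beta\sigma_a/3$. Hence
$$|\det z|=g_1g_2g_3\ge\beta^3\sigma_1\sigma_2/27 .$$
A reflection reverses cross products, so $\chi(Qz)=-Q\big((s_3/s_2)\,z_1\times z_2+s_1z_3\big)$. Using $s_1\ge\beta\sigma_1/2$, we obtain
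$$\big|\,\|\chi(Qz)\|^2-\|\chi(z)\|^2\big|=\frac{4s_1s_3}{s_2}\,|\det z|\ge\frac{2}{27}\beta^5\sigma_1^2 . \tag{6}$$
On the other hand, $\|z_a\|\le\sigma_1$ gives $\chi(Qz)=\chi(z')+O(\sqrt\theta\,\sigma_1)$. The features give $\chi(z')=\chi(z)+O(\theta\sigma_1)$, and (4) gives $\|\chi(z)\|\le3\sigma_1$. The left side of (6) is therefore $O(\sqrt\theta\,\sigma_1^2)$. This is a contradiction when $\theta\le c\,\epsilon^{10}$. ∎

### C. Sparsification and the Upper Bound

We use two standard facts.

**Volumetric spanners** (cf. [17]). A finite family in a space of dimension $D$ has a subfamily of at most $2D$ vectors that expresses every member with a coefficient vector of norm at most one.

To see this, assume there are more than $2D$ vectors, and work in their span. Choose $2D$ of them to maximize $\det A$, where $A=\sum uu^\top$. For any other member $v$, put $A'=A+vv^\top$. Since $\det(A'-uu^\top)=(1-u^\top A'^{-1}u)\det A'$, maximality makes $\ell=v^\top A'^{-1}v$ the smallest of $2D+1$ numbers whose sum is at most $D$. So $\ell\le1/2$, and the least squared coefficient norm is $v^\top A^{-1}v=\ell/(1-\ell)\le1$.

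**Dual Sudakov inequality** [19, (3.15)]. Let a seminorm be the largest absolute value of $M'$ linear forms of norm at most one. A Euclidean ball of radius $\rho$ can be covered by $\exp(C\rho^2\theta^{-2}\log(2M'))$ sets of diameter at most $\theta/2$ in this seminorm.

*Proof of Lemma 3.* Put $\eta_i=(1+\epsilon)^i\sqrt\delta/M$, and let $I\ge1$ be the least integer with $\eta_I^2\ge\Lambda$. With $C$ sufficiently large, define
$$\mathcal L=\log\frac{4Mr\Lambda}{\theta\epsilon\delta},\qquad H=\frac{Cr\mathcal L}{\theta^2},\qquad\gamma=\frac1{I(1+\log_2M)},\qquad T=\frac{12H}{\gamma^2}.$$
Note that $I=O(\mathcal L/\epsilon)$.

**Step 1: sampling.** At each scale $\eta=\eta_i$ with $i<I$, partition $[M]$ into layers as follows. Take a volumetric spanner of all features of the remaining indices. The indices that own its members form the next layer and are removed. (If all remaining features vanish, remove any one index.) Each layer has at most $2D$ indices. Let $\iota_\eta(j)\ge1$ be the layer number of $j$, and put
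$$p_j=\min\{1,\ T\max_\eta1/\iota_\eta(j)\}.$$
Independently, set $\omega_j=1/p_j\le M$ with probability $p_j$, and $\omega_j=0$ otherwise. The expected number of nonzero weights is at most $2DTI(1+\ln M)$.

**Step 2: a small family of test sets.** Fix a scale $\eta$ and powers of two $t,b$ with $1\le t\le M$ and $1\le b\le2\Lambda/\eta^2$. Put
$$J=\{j:t\le\iota_\eta(j)<2t\},\qquad Y=\{y:\Phi(y)\le b\eta^2\},\qquad\kappa=b/t ,$$
and assume $J\ne\emptyset$. We construct a family of sets, independent of $\omega$, such that each $y\in Y$ has a member $A$ with
$$\{j\in J:\varphi_j(y)>(1+\epsilon)\eta\}\ \subseteq\ A\ \subseteq\ \{j\in J:\varphi_j(y)>\eta\}. \tag{7}$$

For $y\in Y$, one of the first $t$ layers, say $S$, satisfies $\sum_{j\in S}\varphi_j(y)^2\le\kappa\eta^2$. Let $v$ stack the features of $S$ at $y$. Every feature of every $j\in J$ is a linear form in $v$ of norm at most one, with coefficients that do not depend on $y$ once $S$ is fixed.

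Split $v=v^++v^-$, where $v^+$ contains the blocks with $\varphi_j(y)>\eta$. There are at most $\kappa$ such blocks, and (P1) gives
$$\|v^+\|\le2\kappa,\qquad\|v^-\|\le2\sqrt\kappa .$$

Suppose $\kappa<\theta^2/4$. Then $v^+=0$, so all features of $J$ have absolute value below $\theta$. By (P1), the features of $j$ vanish at a zero of $\varphi_j$. Applying (P2) at that zero gives $\varphi_j(y)\le(1+\epsilon)\eta$. Thus $A=\emptyset$ satisfies (7).

Suppose instead that $\kappa\ge\theta^2/4$. Label $y$ by four items:

- the layer $S$;
- the set of blocks in $v^+$;
- a cell containing $v^+$ in a Euclidean cover by sets of diameter $\theta/2$;
- a cell containing $v^-$ in the dual Sudakov cover for the at most $Mr$ forms above.

The number of labels is at most
$$t\,(M+1)^{\kappa}\,(1+16\kappa/\theta)^{r\kappa}\exp\!\big(O(\kappa\theta^{-2}\log(2Mr))\big)\le e^{\kappa H}.$$
For two maps with the same label, all features of $J$ differ by at most $\theta$. For each label that occurs, let $A$ contain those $j\in J$ with $\varphi_j>\eta$ at every map with that label. Then (P2) gives (7), and $|A|\le b$.

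**Step 3: concentration.** For $j\in J$, either $\omega_j=1$ surely or $1/p_j\le2t/T$. Bernstein's inequality gives, for each test set,
$$\Pr\Big[\,\Big|\sum_{j\in A}\omega_j-|A|\Big|>\gamma b\Big]\le2e^{-\gamma^2\kappa T/6}=2e^{-2\kappa H}.$$
The empty set cannot fail, so the failure probability for one triple $(\eta,t,b)$ is at most $2e^{-\theta^2H/4}$. There are $O(\mathcal L^3/\epsilon)$ triples. By a union bound and Markov's inequality, some $\omega$ has no failure and has support at most four times the expected size. Fix this $\omega$.

**Step 4: summing over scales.** Fix $y$ with $\Phi=\Phi(y)\le\Lambda$. Let $n_i$ be the number of indices with $\varphi_j(y)>\eta_i$, and let $\tilde n_i$ be their total weight. If $\Phi>\eta_i^2$, choose $b$ with $\Phi\le b\eta_i^2\le2\Phi$. Combining (7) with Step 3 and summing over $t$ gives
$$\tilde n_{i+1}\le n_i+\frac{2\Phi}{I\eta_i^2},\qquad n_{i+1}\le\tilde n_i+\frac{2\Phi}{I\eta_i^2}. \tag{8}$$
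If $\Phi\le\eta_i^2$, and in particular if $i\ge I$, all four counts vanish.

For every $s\ge0$,
$$s^2-\eta_0^2\le\sum_{i\ge0}(\eta_{i+1}^2-\eta_i^2)\,\mathbf 1_{s>\eta_i}\le(1+\epsilon)^2s^2 .$$
Multiply (8) by $\eta_{i+1}^2-\eta_i^2\le3\epsilon\eta_i^2$ and sum over $i<I$. Write $\tilde\Phi=\sum_j\omega_j\varphi_j(y)^2$. Since $\eta_0^2\sum_j\omega_j\le\delta$, we obtain
$$\frac{\tilde\Phi}{(1+\epsilon)^2}-\delta\le(1+\epsilon)^2\Phi+6\epsilon\Phi,\qquad\frac{\Phi}{(1+\epsilon)^2}-\delta\le(1+\epsilon)^2\tilde\Phi+6\epsilon\Phi .$$
These two inequalities prove the lemma. ∎

*Proof of Theorem 1.* We may assume that $\epsilon$ is below a small constant. Lemma 1 replaces the scans of an agent by $M\le nm^k$ subscans. By Lemma 2, they satisfy the hypothesis of Lemma 3 with $D=\binom{3m+2}{2}$. On the ball in (1), their total cost is at most $\Lambda=nm2^B(\rho+2^{B+1})^2$. Apply Lemma 3 with this $\Lambda$.

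Rounding the point weights changes each reduced cost by a factor of at most $1+\epsilon$. By (2), the logarithms of these weights are polynomially bounded in $k$, $B$ and $\log(2nm)$. Each subscan is therefore described by at most $k$ indices, original points and short integer exponents. Rescaling $\epsilon$ and $\delta$ by constants gives (1) with the stated size.

It remains to choose $\rho$. We have $F(0)\le F_0=3Nnm\,8^B$. If $F(y)\le F_0$, any two landmarks in one scan are within distance $\rho_0=2^{B+2}+2\sqrt{2^BF_0}$. Translating a connected component of the co-visibility graph does not change $F$. Hence the continuous function $F$ has a global minimizer in the ball of radius $\rho=m\rho_0$. By (1), the server's output satisfies
$$(1-\epsilon)F(\hat y)\le(1+\epsilon)F^\star+2N\delta .$$
Replacing $\epsilon$ by $\epsilon/3$ and $\delta$ by $\delta/(3N)$ completes the proof. ∎

### D. Lower Bound for Registration

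*Proof of Lemma 4.* The server can ask every agent whether it holds the output element, using $O(N\log U)$ more bits. This decides whether $\bigcap_iX_i$ is empty, with error at most $1/3$. In our model, that decision requires $\Omega(NU)$ bits when $N\ge C\log U$ [9, Thm. 1.1].

For two parties it requires $\Omega(U)$ bits, even with public randomness [8]. Two parties holding $X_1$ and $X_2$ can set all other sets to $[U]$ and both simulate the server, exchanging only the uploads. So the uploads cost $\Omega(U)$ bits for every $N\ge2$. This also gives the total bound when $N<C\log U$. ∎

*Proof of Lemma 5.* Suppose $a_sb_t$ is missing. Give $p_i$ color $i$. Give $a_s$ and $b_t$ color 3, the other $a_i$ color 1, and the other $b_i$ color 2. For $i\ge2$, color $(u_i,v_i,z_i)$ by $(2,3,1)$ if $i<s$, by $(2,1,3)$ if $i=s$, and by $(1,2,3)$ if $i>s$. Color the second copy symmetrically. This coloring is proper. Placing $o$ at the origin and each vertex of color $i$ at $e_i$ gives zero cost.

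Conversely, let a map have cost at most $\zeta^2$, where $\zeta$ is a small multiple of $1/g$. Identify each vertex $v$ with the unit vector along $y_v-y_o$. Adjacent vertices have inner product $O(\zeta)$, so each triangle is an orthonormal basis up to $O(\zeta)$. Put $d(v)=1-\langle v,p_1\rangle^2$. Parseval's identity and Bessel's inequality give
$$d(z_i)=\langle u_i,p_1\rangle^2+\langle v_i,p_1\rangle^2+O(\zeta)\le d(z_{i-1})+d(a_i)+O(\zeta).$$
Moreover, $d(z_g)=1-O(\zeta)$ and $d(a_i)=\langle a_i,p_3\rangle^2+O(\zeta)$. Summing over $i$,
$$\sum_i\langle a_i,p_3\rangle^2\ge1-O(g\zeta)\ge1/2 .$$
The same holds for the $b_i$. Choose $s$ and $t$ to maximize $|\langle a_s,p_3\rangle|$ and $|\langle b_t,p_3\rangle|$. Since $a_s$ is adjacent to $p_2$ and $b_t$ is adjacent to $p_1$,
$$|\langle a_s,b_t\rangle|=|\langle a_s,p_3\rangle\langle b_t,p_3\rangle|+O(\zeta)\ge\frac1{2g}-O(\zeta).$$
When $g\zeta$ is small enough, $a_sb_t$ cannot be an edge. ∎

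*Proof of Theorem 2.* Take $g=\lfloor m/8\rfloor$ and $X_i\subseteq[g]^2$. Agent $i$ holds the public graph and the edges $a_sb_t$ with $(s,t)\notin X_i$. There are $8g-2\le m$ landmarks and at most $g^2+12g\le m^2$ scans per agent. If the sets intersect, the instance is noise-free, so a solution of Problem 1 has cost at most $\delta$. Lemma 5 then gives the server a common element. Apply Lemma 4 with $U=g^2$. ∎

### E. Lower Bound for Bundle Adjustment

Write $D_{ij}=\|y_i-y_j\|^2$. Congruent triangles in $\mathbb R^3$ are related by a proper rigid motion. A three-point view is therefore an exact image of a triangle whenever its rays contain a triangle with the same side lengths.

*Proof of Lemma 6.*

**Construction.** Put $\rho=\sqrt{9+h^2/2}$ and $p_\pm=(5+u\pm\rho)/10$. Define the zero-sum vectors
$$f=(p_--1,\ -p_-,\ 1),\qquad g=(p_+-1,\ -p_+,\ 1),$$
and the function $\Psi(y)=\langle\sum_{i\le3}f_iy_i,\ \sum_{i\le3}g_iy_i\rangle$. Direct substitution gives
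$$\Psi(y(x))=(x-u)^2-h^2/2 . \tag{9}$$
The function $\Psi$ is linear in $D_{12},D_{13},D_{23}$, and the coefficients of $D_{13}$ and $D_{23}$ sum to one. Hence $D_{12}$, $D_{13}-D_{23}$ and $\Psi$ determine the side lengths.

Let $\tau_i=f_i/g_i$. At $(u,\rho)=(0,3)$ we have $\tau=(4,\tfrac14,1)$, so the $\tau_i$ are positive and distinct when $a$ is small. The Cauchy matrix
$$\Gamma_{ij}=\frac2{\tau_i+\tau_j}=2\int_0^\infty e^{-\tau_is}e^{-\tau_js}\,ds$$
is then uniformly positive definite. Choose rays $\xi_1,\xi_2,\xi_3$ with Gram matrix $\Gamma$ and $\xi_3=e_3$. Their third coordinates $\Gamma_{i3}$ are positive and bounded away from zero. The view consists of the pixels $\pi(\xi_i)$, rounded to dyadic rationals with error at most $\kappa=c_1h^2$, where $c_1$ is a small constant.

If $y_i=t+\lambda_iR\xi_i$, with $\lambda_i$ of either sign, then
$$\Psi(y)=\sum_{i,j}g_ig_j\,\frac{\tau_i+\tau_j}2\,\Gamma_{ij}\lambda_i\lambda_j=\langle g,\lambda\rangle^2\ge0 . \tag{10}$$
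If the rays are perturbed by $O(\zeta)$ and $\lambda$ is bounded, the identity holds with error $O(\zeta)$.

**Claim 2.** Suppose $\hat y$ is within $\zeta=ch^2$ of $y(x)$ and reproduces the view with pixel errors at most $\zeta$. Its side lengths are bounded and $\Gamma$ is uniformly positive definite, so the corresponding $\lambda$ is bounded. By (10), $\Psi(\hat y)\ge-O(\kappa+\zeta)$. If $|x-u|\le2h/3$, however, (9) gives $\Psi(\hat y)\le-h^2/18+O(\zeta)$. These bounds are incompatible when $c$ and $c_1$ are small.

**Claim 1.** For rays with Gram matrix $\Gamma'$, consider the following equations in $\lambda$:
$$D_{12}=100,\qquad D_{13}-D_{23}=20x,\qquad\langle g,\lambda\rangle=\ell, \tag{11}$$
where $D_{ij}=\Gamma'_{ii}\lambda_i^2+\Gamma'_{jj}\lambda_j^2-2\Gamma'_{ij}\lambda_i\lambda_j$. Take as base parameters $x=\ell=0$ and the values at $(u,\rho)=(0,3)$, namely
$$g=\big(-\tfrac15,-\tfrac45,1\big),\qquad\Gamma'=\begin{bmatrix}1/4&8/17&2/5\\8/17&4&8/5\\2/5&8/5&1\end{bmatrix}.$$
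There, $\lambda=\frac{\sqrt{850}}3\,(2,\tfrac12,\tfrac45)$ solves (11), with $D_{13}=D_{23}=34$. The gradients of the three left sides are nonzero multiples of $(1,4,0)$, $(1,-4,0)$ and $g$, which are independent.

By the implicit function theorem, there is a constant $a_0\in(0,1)$ such that (11) has a positive, bounded, continuous solution for all parameters $(g,\Gamma',x,\ell)$ within $a_0$ of the base in every entry. Choose a rational $a\le a_0/4$ so small that this range contains our $g$ and the Gram matrix of the rounded rays.

Along this solution, (10) gives $\Psi=\ell^2+O(\kappa)$. As $\ell$ runs from $0$ to $a_0$, the function $\Psi$ therefore takes every value in $[h^2/2,\,4a^2]$, provided $c_1$ is small. If $|x-u|\ge h$, the value (9) lies in this interval. For the corresponding $\ell$, the triangle on the rounded rays has the same $D_{12}$, $D_{13}-D_{23}$ and $\Psi$ as $y(x)$. The two triangles are thus congruent. ∎

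*Proof of Lemma 7.*

**Construction.** Place three cameras at
$$c_1=(-10,3,0),\qquad c_2=(-10,3,1),\qquad c_3=(-10,4,0).$$
Their common orientation $R_0$ is the cyclic permutation matrix with $R_0e_3=e_1$. Each observes the twelve fixed landmarks. The first also observes landmark 3, at the pixel $(0,0)$ for every $x$.

For a pair $i\ne j$, the identity $(X-c_i)^\top E(X-c_j)=0$ holds for all $X\in\mathbb R^3$ exactly when $E$ is skew-symmetric and $E(c_i-c_j)=0$. These linear conditions on $E$ thus have rank eight, and eight generic points attain this rank. Choose rational $y_6,\dots,y_{13}\in(0,1)^3$ that do so for all three pairs. As in the eight-point algorithm [21], they force $E$ to be a multiple of $[t_{ij}]_\times$, where $t_{ij}$ is the unit vector along $c_j-c_i$.

The fourth view observes landmarks $3,4,5$ along the mutually orthogonal rays $(2,-1,2)$, $(-1,2,2)$ and $(-2,-2,1)$.

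**Claim 1.** The first three views are exact by construction. For $|x|<a$, the triangle $y_3y_4y_5$ is acute. On each ray of the fourth view, take the point whose squared distance from the center is the inner product of the two sides leaving the corresponding vertex. These three points have the required side lengths.

**Claim 2.** Let $(R_iR_0,\hat c_i)$, for $i\le3$, be poses that reproduce the first three views from $\hat y$ within $\zeta$. For a pair $i\neq j$, let $t$ be any unit vector with $\hat c_j-\hat c_i\in\mathbb Rt$. The two lines of sight to a landmark are coplanar with $t$. Hence the matrix
$$E=[R_i^\top t]_\times R_i^\top R_j,$$
which has norm $\sqrt2$, satisfies the eight conditions up to $O(\zeta)$. It follows that $E=\pm[t_{ij}]_\times+O(\zeta)$.

Comparing left null vectors gives $R_i^\top t=\pm t_{ij}+O(\zeta)$. In particular $\hat c_i\ne\hat c_j$, since otherwise $t$ would be arbitrary. We also obtain $[t_{ij}]_\times R_i^\top R_j=\pm[t_{ij}]_\times+O(\zeta)$. So $R_i^\top R_j$ is within $O(\zeta)$ of either the identity or the half-turn about $t_{ij}$.

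The three relative rotations around the camera triangle multiply to the identity. There are finitely many choices, so for small $\zeta$ their three approximants do too. A single half-turn is not the identity, and neither is a product of two with different axes. Three half-turns with coplanar axes reverse the normal of their plane. Thus all three approximants are the identity.

After a similarity with possibly negative scale, we therefore have $R_i=I+O(\zeta)$, $\hat c_1=c_1$ and $\hat c_2=c_2+O(\zeta)$. No fixed landmark lies on the line $c_1c_2$, so triangulation gives $\hat y_l=y_l+O(\zeta)$ for $l\ne3$. The first view gives
$$\hat y_3=(x,3,0)+O(\zeta(1+|x|))\qquad\text{for some }x\in\mathbb R.$$

It remains to bound $x$. Let $\mu_3,\mu_4,\mu_5$ be the signed distances along the lines of sight of the fourth camera. These lines are orthogonal up to $O(\zeta)$, so $\mu_4,\mu_5=O(1)$ and $\mu_3=O(1+|x|)$. Evaluating $\langle\hat y_3-\hat y_4,\hat y_5-\hat y_4\rangle$ and $\langle\hat y_3-\hat y_5,\hat y_4-\hat y_5\rangle$ in two ways gives
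$$2a(a+x)=\mu_4^2+O(\zeta(1+|x|)),\qquad2a(a-x)=\mu_5^2+O(\zeta(1+|x|)).$$
For small $\zeta$, this forces $|x|\le a+O(\zeta)$. Projecting $x$ onto $[-a,a]$ completes the proof. ∎

*Proof of Theorem 3.* Put $U=n-4$, $h=2a/U$, and $u_j=-a+(j-\tfrac12)h$ for $j\in[U]$. Agent $i$ holds the four public views and, for each $j\notin X_i$, the view of Lemma 6 with parameters $(u_j,h)$. All pixels are bounded and have $O(\log n)$ bits.

Suppose $j^\star\in\bigcap_iX_i$. By the first claims of Lemmas 6 and 7, every view is an exact image of $y(u_{j^\star})$ with positive depths. A solution $\hat y$ of Problem 1 then has $F(\hat y)\le\delta\le c/n^4$. Hence some poses reproduce every pixel from $\hat y$ within $\zeta=\sqrt{2c}/n^2$. By choosing $c$ small, we make $\zeta$ an arbitrarily small multiple of $h^2$.

By Lemma 7, $\hat y=y(x)+O(\zeta)$ after a similarity, for some $x\in[-a,a]$. Similarities preserve the attainable pixels when depths of either sign are allowed. From $\hat y$, the server computes the similarity invariant
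$$\hat x=5\,(D_{13}-D_{23})/D_{12}=x+O(\zeta)$$
and selects an index $j$ with $u_j$ nearest to $\hat x$. Then $|x-u_j|\le h/2+O(\zeta)\le2h/3$. By the second claim of Lemma 6, no agent holds view $j$, so $j\in\bigcap_iX_i$. Lemma 4 now gives the bound $\Omega(Nn/\log n)$. ∎
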